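\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\err}{\mathcal E}
\newcommand{\supp}{\operatorname{supp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Mixed Operators with Entrywise Errors]{Mixed Operators with Entrywise Errors in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A physical sensing matrix agrees with its design only up to a
tolerance: each entry may be off by a fraction $\eps$ of its value.
For Bernoulli and Fourier designs, such errors can force a relative
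reconstruction error of order $\min\{1,\eps\sqrt s\}$ on $s$-sparse
signals, whatever the decoder. We show that the factor $\sqrt s$ can
be removed, and we determine the cost of removing it. A nonnegative
design with $O(s\log s\log d)$ rows recovers every $s$-sparse signal
in $\R^d$ with relative $\ell_2$ error $O(\eps)$ under every such
perturbation, by either $\ell_1$-minimization or a greedy method. The
greedy method attains $(1+\delta)\eps$ for any fixed $\delta>0$, and
no design of any size does better than $\eps$. Both methods are stable
under additive noise and for compressible signals. Conversely, we
prove a lower bound for all designs and all decoders. For
$\log^2d\le s\le d^{1-\beta}$ and $m\ge Cs\log d$ rows, the best
possible error is $\min\{1,\eps(1+\sqrt{s\log s\log d/m})\}$, up to a
power of $\log\log d$.
\end{abstract}
\maketitle

\section{Introduction}

In compressed sensing one observes $y=Ax+e$, where $x\in\R^d$ is a
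signal, $A$ is a matrix with $m\ll d$ rows, and $e$ is noise. The
signal is called $s$-sparse if it has at most $s$ nonzero entries. In
general $x_s$ denotes a best $s$-sparse approximation of $x$. Absolute
values and inequalities of vectors and matrices are taken entrywise.
We write $[d]=\{1,\dots,d\}$, and $C,c$ denote positive constants that
may change from line to line.

Most guarantees for the recovery of $x$ rest on the following notion.

\begin{definition}
The \emph{restricted isometry constant} $\delta_s$ of $A$ is the least
$\delta$ such that
$\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $s$-sparse
$x$. When it is small, $A$ has the \emph{restricted isometry property}
(RIP).
\end{definition}

Gaussian and Bernoulli matrices with $O(s\log d)$ rows have the RIP
with high probability. Under the RIP, $\ell_1$-minimization returns an
estimate with error at most
\begin{equation}\label{classical}
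C\Big(\frac{\|x-x_s\|_1}{\sqrt s}+\|e\|_2\Big),
\end{equation}
as shown by Cand\`es, Romberg and Tao~\cite{CRT}. The greedy algorithm
CoSaMP of Needell and Tropp~\cite{NT} has a similar guarantee.

These results assume that the decoder knows $A$. Herman and
Strohmer~\cite{HS} analyzed $\ell_1$-minimization when the decoder
uses another matrix $\Phi$. Herman and Needell~\cite{HN}, who call
this the case of \emph{mixed operators}, did the same for CoSaMP. Let
$\|M\|_2^{(s)}$ be the largest spectral norm of $s$ columns of $M$.
For sparse signals their result reads as follows.

\begin{theorem}[\cite{HN}]\label{thm:HN}
Suppose that $A$ satisfies
$\delta_{4s}\le1.1\,(1+\eps_A^{(4s)})^{-2}-1$, where
$\eps_A^{(4s)}=\|A-\Phi\|_2^{(4s)}/\|A\|_2^{(4s)}$. If $x$ is
$s$-sparse, then CoSaMP applied to $\Phi$ and $y=Ax+e$ returns
$x^\sharp$ with
$$
\|x^\sharp-x\|_2\le C\big(\|A-\Phi\|_2^{(s)}\|Ax\|_2+\|e\|_2\big).
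$$
\end{theorem}

\section{Entrywise Mixed Operators}

Herman and Needell ask how dissimilar $A$ and $\Phi$ can be. The
conditions in~\cite{HS,HN} allow about $19\%$ and $5\%$ respectively,
measured in the norms $\|\cdot\|_2^{(2s)}$ and $\|\cdot\|_2^{(4s)}$.
The motivating example in~\cite{HN}, however, is a pipetting error of
about $3\%$ in pooled genetic screening. That is an error in each
\emph{entry}, like the tolerance of an analog component or a
floating-point rounding error. We study the worst case of such errors.

\begin{definition}
The matrix $A$ is \emph{within tolerance $\eps$} of the design $\Phi$
if $|A_{rj}-\Phi_{rj}|\le\eps|\Phi_{rj}|$ for all $r$ and $j$.
\end{definition}

The two ways of measuring dissimilarity are far apart. If all entries
of $\Phi$ have modulus $m^{-1/2}$, then $A=\Phi+\eps|\Phi|$ has
$\|A-\Phi\|_2^{(s)}=\eps\sqrt s$. Lemma~\ref{lem:two} below shows that
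for such a design no decoder avoids this loss. If instead $\Phi\ge0$,
then $\|A-\Phi\|_2^{(s)}\le\eps\|\Phi\|_2^{(s)}$. For small $\eps$,
Theorem~\ref{thm:HN} therefore gives relative error $O(\eps)$ for
rescaled binary RIP matrices such as those of DeVore~\cite{DeV}. But
these need at least $c\min\{s^2,d\}$ rows~\cite{Cha}. Expander
matrices~\cite{BGIKS} have $O(s\log d)$ rows and give error
$C\eps\|x\|_1$ in the $\ell_1$ norm, which in the $\ell_2$ norm yields
$C\eps\sqrt s\|x\|_2$ again. Other work treats absolute entrywise
errors, with bounds that scale with $\|x\|_1$~\cite{RT}, perturbations
with a known parametric form~\cite{YZX}, and missing entries in
Boolean group testing~\cite{CHKV}.

Thus the guarantees we know of offer either error $\eps\sqrt s$ from
about $s$ measurements, or error $\eps$ from about $s^2$ measurements.
To state what is possible, let $\err=\err(m,s,d,\eps)$ be the infimum
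of the numbers $E$ for which there are a design
$\Phi\in\R^{m\times d}$ and a map $\Delta:\R^m\to\R^d$ such that
\begin{equation}\label{minimax}
\|\Delta(Ax)-x\|_2\le E\,\|x\|_2
\end{equation}
for all $s$-sparse $x$ and all $A$ within tolerance $\eps$ of $\Phi$.
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $0<\eps\le\frac12$ and $C\max\{s,\log d\}\log d\le m\le d$. Then
\begin{equation}\label{upper}
\eps\;\le\;\err\;\le\;\eps\Big(1+C\sqrt{\frac{s\log m\log d}{m}}\Big),
\end{equation}
and the upper bound is attained by a nonnegative design with a
polynomial-time decoder. If moreover $s\le d^{1-\beta}$ for a fixed
$\beta\in(0,1)$, and $d\ge d_0(\beta)$, then
\begin{equation}\label{lower}
\err\;\ge\;c_\beta\min\Big\{1,\;
\frac{\eps}{(\log\log d)^{5/2}}\sqrt{\frac{s\log s\log d}{m}}\Big\}.
\end{equation}
\end{theorem}

Suppose that $\log^2d\le s\le d^{1-\beta}$. Either $m\le s^2$, so that
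$\log m\le2\log s$, or the square root in~\eqref{upper} is at most
one. Since also $\err\le1$, the bounds determine $\err$ up to a factor
$C_\beta(\log\log d)^{5/2}$. With the usual $Cs\log d$ rows the
tolerance is amplified by at most $C\sqrt{\log s}$. For small $\eps$,
the number of rows needed for error $2\eps$ is $s\log s\log d$, up to
a factor $C_\beta(\log\log d)^5$.

We first construct the design and analyze two decoders, allowing
arbitrary signals, additive noise and every $\eps<1$. We then prove
the lower bound.

\subsection{A Layered Design}

Assume $C\log^2d\le m\le d$ with $C$ large, and put
$$
\ell=\lceil\log_2d\rceil,\qquad
\gamma=\sqrt{\frac{\log m\log d}{m}},\qquad
\|e\|_*=\sqrt{\frac m{\log d}}\,\|e\|_2 .
$$
Let $b$ and $N$ be the largest powers of two with
$b^2\ell\log_2m\le m$ and $2^{14}\ell N\le m$. Our assumption gives
$2^{13}\le b\le N$. Write $N=2^Lb$, and for $0\le i\le L$ set
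$$
B_i=2^ib,\qquad
D_i=\max\Big\{2^{12}\ell,\ \frac{\ell b^2}{2B_i}\Big\},\qquad
\rho_i=\sqrt{B_i/m}.
$$
Choose independent uniformly random maps $\pi_{i,t}:[d]\to[B_i]$ for
$1\le t\le D_i$. \emph{Layer $i$} of $\Phi$ has one row for each fiber
of each map $\pi_{i,t}$. The row equals $\rho_i$ on the fiber and zero
elsewhere, and we identify it with that fiber. The number of rows is
$$
\sum_iB_iD_i\le2^{13}\ell N+(L+1)\ell b^2/2\le m,
$$
and we pad with zero rows. Every column has norm at most one.

Each layer is a Count-Min sketch~\cite{CM}. Stacking sparse matrices
of different densities is an idea used by Gilbert, Strauss, Tropp and
Vershynin~\cite{GSTV} for a known operator. What we need is an
estimate in which all layers share one error budget. For a family
$\mathbf S=(S_0,\dots,S_L)$ of subsets of $[d]$, define its
\emph{load} by $\Lambda(\mathbf S)=\sum_i|S_i|D_i/B_i$. Note that
$D_i/B_i\le D_0/B_0=\ell/2$.

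\begin{lemma}\label{lem:graph}
With probability at least $1-d^{-3}$, every family $\mathbf S$ of load
at most $\ell$ has the following properties.
\begin{enumerate}
\item[(a)] For each $i$,
$\sum_t\big(|S_i|-|\pi_{i,t}(S_i)|\big)\le6\ell|S_i|$.
\item[(b)] For each $T\subset[d]$, the number of triples $(i,t,l)$
with $l\in T\setminus S_i$ and $\pi_{i,t}(l)\in\pi_{i,t}(S_i)$ is at
most $6\ell\big(|T|+\sum_i|S_i|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Chernoff's bound in the following form: a sum of independent
indicators with mean at most $z/6$ is at least $z$ with probability at
most $2^{-z}$.

For (a), let $n=|S_i|$ and reveal the values $\pi_{i,t}(j)$,
$j\in S_i$, one at a time. Each repeats an earlier value of the same
map with conditional probability at most $n/B_i$. So the number of
repeats is dominated by a binomial variable of mean
$n^2D_i/B_i\le\ell n$. For (b), let $n=|T|+\sum_i|S_i|$ and condition
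on the values of each $\pi_{i,t}$ on $S_i$. The triples then occur
independently, and their mean number is at most
$|T|\Lambda(\mathbf S)\le\ell n$.

In each case the failure probability is at most $d^{-6n}$, and there
are at most $((L+2)d)^n\le d^{2n}$ choices of size $n$. Now sum over
$n\ge1$.
\end{proof}

In Sections~2.1--2.3 we fix a design with these properties and an
integer $s\le N/2^{12}$. The latter condition holds whenever
$s\le cm/\log d$.

Let $v\in\R^d$ be nonnegative, let $g\in\R^m$, and let $\eta>0$. Put
$\tau_i=100\eta/B_i$, so that
\begin{equation}\label{tauL}
\tau_{i-1}=2\tau_i,\qquad s\tau_L\le\eta/32,\qquad
\tau_L\le C\gamma^2\eta .
\end{equation}
If row $r$ of layer $i$ contains $j$, the \emph{interference} at $j$
in that row is
$$
\sum_{l\in r,\ l\ne j}v_l+|g_r|/\rho_i .
$$
We say that $j$ is \emph{masked} in layer $i$ if its interference
exceeds $\tau_i$ in at least half of its $D_i$ rows in that layer.
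Define $\xi_j=4\tau_i$ if $i$ is the first layer in which $j$ is
masked, and $\xi_j=0$ if there is none.

\begin{lemma}\label{lem:mask}
If $\|v\|_1+\|g\|_*\le\eta$, then no index is masked in layer $0$, and
$$
\|\xi\|_1\le\eta/16,\qquad\|\xi\|_2\le C\gamma\eta .
$$
\end{lemma}

\begin{proof}
Let $\mathbf S$ be a family of load at most $\ell$ in which each $S_i$
consists of indices masked in layer $i$. By Lemma~\ref{lem:graph}(a),
there are at most $12\ell|S_i|$ pairs $(j,t)$ for which $j\in S_i$
shares its fiber of $\pi_{i,t}$ with another element of $S_i$. Hence
at least $|S_i|D_i/4$ distinct rows of layer $i$ contain exactly one
element of $S_i$ and have interference above $\tau_i$ at that element.
Each such row $r$ satisfies
$$
\tau_i\le\sum_{l\in r\setminus S_i}\min\{v_l,\tau_i\}+|g_r|/\rho_i .
$$
We sum this inequality over all these rows, in all layers.

There are at most $|S_i|D_i$ of them in layer $i$. By the
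Cauchy--Schwarz inequality, the terms involving $g$ contribute at most
$\sqrt{m\Lambda(\mathbf S)}\,\|g\|_2\le\ell\|g\|_*$. For the other
terms write
$\min\{v_l,\tau_i\}=\int_0^\infty\one_{v_l>\theta}\one_{\tau_i>\theta}\,d\theta$.
For each $\theta$, apply Lemma~\ref{lem:graph}(b) to
$T=\{l:v_l>\theta\}$ and to the family that keeps $S_i$ only when
$\tau_i>\theta$. We obtain
$$
\frac14\sum_i\tau_i|S_i|D_i\le
6\ell\Big(\|v\|_1+\sum_i\tau_i|S_i|\Big)+\ell\|g\|_* .
$$
Since $6\ell\le D_i/8$, it follows that
\begin{equation}\label{budget}
100\,\eta\,\Lambda(\mathbf S)=\sum_i\tau_i|S_i|D_i\le48\,\ell\eta .
\end{equation}

Thus a masked family of load at most $\ell$ has load at most
$0.48\ell$. Adding one index to one set raises the load by at most
$\ell/2$. By induction, \eqref{budget} holds for the family of
\emph{all} masked indices. An index masked in layer $0$ would alone
have load $\ell/2$, so there is none. Finally, $D_i\ge2^{12}\ell$ and
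$\tau_i/D_i\le200\eta/(\ell b^2)$, so~\eqref{budget} gives
$$
\|\xi\|_1\le4\sum_i\tau_i|S_i|\le\frac\eta{16},\qquad
\|\xi\|_2^2\le16\sum_i\tau_i^2|S_i|\le\frac{C\eta^2}{b^2}
\le C\gamma^2\eta^2. \qedhere
$$
\end{proof}

\subsection{Entrywise Mixed Operators in $\ell_1$-minimization}

A vector $z$ solves $Az=y$ for some $A$ within tolerance $\eps$ of
$\Phi$ exactly when $|\Phi z-y|\le\eps|\Phi||z|$. This is the
criterion of Oettli and Prager~\cite{OP}. Constraints of this kind
were used in imaging by Korolev and Lellmann~\cite{KL}. We make the
criterion convex by replacing $\eps|z|$ with a free variable. Put
$F(w,f)=\|w\|_1+\gamma^{-1}\|w\|_2+\|f\|_*$ and consider
\begin{equation}\label{BP}
\min_{z,\ w\ge0,\ f\ge0}\ \|z\|_1+3F(w,f)
\quad\text{such that}\quad|\Phi z-y|\le\Phi w+f .
\end{equation}
This second-order cone program needs no knowledge of $\eps$, $s$ or
the noise level. Its error is governed by the total noise parameter
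\begin{equation}\label{total}
\eta_*=\eps\|x\|_1+\|x-x_s\|_1+\|e\|_* .
\end{equation}

\begin{theorem}\label{thm:BP}
Let $A$ be within tolerance $\eps$ of $\Phi$, and let $y=Ax+e$ with
$x$ and $e$ arbitrary. Then every solution $z^\star$ of~\eqref{BP}
satisfies
$$
\|z^\star-x\|_2\le C\big(\eps\|x\|_2+\gamma\eta_*\big).
$$
\end{theorem}

\begin{proof}
The triple $(x,\eps|x|,|e|)$ is feasible. Let $(z^\star,w,f)$ be
optimal, and write $F_0=F(\eps|x|,|e|)$ and $F_1=F(w,f)$. Put
$h=z^\star-x$, $p=w+\eps|x|$ and $g=f+|e|$, so that
$|\Phi h|\le\Phi p+g$. We may assume $h\neq0$. Apply
Lemma~\ref{lem:mask} with $v=|h|+p$ and $\eta=\|h\|_1+F_0+F_1$.

In any row containing $j$, the number $|h_j|-p_j$ is at most the
interference at $j$. So $|h_j|\le p_j+\tau_i$ whenever $j$ is not
masked in layer $i$. Use the layer just before the first one in which
$j$ is masked, or layer $L$ if there is none. This gives
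$$
|h_j|\le p_j+\xi_j+\min\{|h_j|,\tau_L\}.
$$
With $S=\supp x_s$, Lemma~\ref{lem:mask} and~\eqref{tauL} now yield
\begin{align*}
\|h|_S\|_1&\le\|p\|_1+\eta/8\le\tfrac18\|h\|_1+\tfrac98(F_0+F_1),\\
\|h\|_2&\le\|p\|_2+\|\xi\|_2+\sqrt{\tau_L\|h\|_1}\le C\gamma\eta .
\end{align*}
By optimality and the triangle inequality,
$$
3F_0-3F_1\ge\|z^\star\|_1-\|x\|_1\ge\|h\|_1-2\|h|_S\|_1-2\|x-x_s\|_1 .
$$
Hence $\|h\|_1+F_1\le7F_0+3\|x-x_s\|_1$. Therefore
$\eta\le8(\eta_*+\gamma^{-1}\eps\|x\|_2)$, which proves the claim.
\end{proof}

\subsection{Entrywise Mixed Operators in Greedy Pursuit}

A greedy method gives the sharp constant in front of $\eps\|x\|_2$.
Like Sparse Matching Pursuit~\cite{BIR}, it repeatedly takes medians
of the residual. It combines the layers in a manner similar to
Lepski's method~\cite{Lep}: a finer layer may correct the estimate,
but only by a limited amount. Each pass takes time proportional to the
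number of nonzero entries of $\Phi$.

\bigskip
\textsc{Layered Median Pursuit}

\nopagebreak
\noindent\fbox{\parbox{0.96\textwidth}{
\textsc{Input:} Design $\Phi$, measurements $y$, noise level $\eta>0$,
integer $k_0\ge0$

\textsc{Output:} Estimate $x^\sharp=a$

\textsc{Procedure:}
\begin{description}
\item[Initialize] Set $a=0$. For $k=k_0,k_0-1,\dots,0$, put
$\eta_k=3\cdot2^k\eta$ and $\tau_i=100\eta_k/B_i$, and perform the
steps below.
\item[Medians] For each $i$ and $j$, let $u_j^i$ be a median of the
numbers $a_j+(y-\Phi a)_r/\rho_i$ over the rows $r$ of layer $i$ that
contain $j$.
\item[Combine] Set $w=u^0$. For $i=1,\dots,L$, move each $w_j$ toward
$u^i_j$ by the distance $\min\{\tau_i,|u_j^i-w_j|\}$.
\item[Shrink] Set
$a_j=\operatorname{sign}(w_j)\max\{|w_j|-\tau_L,0\}$ for each $j$.
\end{description}}}
\bigskip

\begin{theorem}\label{thm:greedy}
Let $A$ be within tolerance $\eps<1$ of $\Phi$, and let $y=Ax+e$ with
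$x$ and $e$ arbitrary. If $\eta\ge\eta_*$ and
$2^{k_0}\eta\ge\|x\|_1$, then there is a vector $\tilde x$ such that
$$
|\tilde x_j-x_j|\le\eps|x_j|\ \text{ for all }j
\qquad\text{and}\qquad\|x^\sharp-\tilde x\|_2\le C\gamma\eta .
$$
\end{theorem}

The vector $\tilde x$ is what one might obtain by measuring each
coordinate separately with a component of tolerance $\eps$.
Compression adds only the error $C\gamma\eta$. Since
$\eps\|x\|_1\le\eps\sqrt s\|x\|_2+\|x-x_s\|_1$, we obtain the
following counterpart of~\eqref{classical}.

\begin{corollary}\label{cor:greedy}
Let $0<\delta\le1$ and $m\ge C\delta^{-2}s\log m\log d$. Under the
assumptions of Theorem~\ref{thm:greedy}, with $\eta\le8\eta_*$,
$$
\|x^\sharp-x\|_2\le(1+\delta)\,\eps\|x\|_2
+\delta\,\frac{\|x-x_s\|_1}{\sqrt s}+C\sqrt{\log m}\,\|e\|_2 .
$$
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We show that at the start of pass $k$,
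\begin{equation}\label{invariant}
\|x-a\|_1+\eps\|x\|_1+\|e\|_*\le\eta_k .
\end{equation}
This is true for $k=k_0$. Assume it for $k$, and apply
Lemma~\ref{lem:mask} with $v=|x-a|+\eps|x|$, $g=e$ and $\eta_k$ in
place of $\eta$.

Let $I_j=[x_j-\eps|x_j|,\,x_j+\eps|x_j|]$. For a row $r$ of layer $i$
containing $j$,
$$
a_j+\frac{(y-\Phi a)_r}{\rho_i}=\frac{A_{rj}}{\rho_i}x_j
+\sum_{l\in r,\ l\ne j}\Big(\frac{A_{rl}}{\rho_i}x_l-a_l\Big)
+\frac{e_r}{\rho_i}.
$$
The first term on the right lies in $I_j$, and the rest is bounded by
the interference. So $u_j^i$ lies in the interval
$I_j+[-\tau_i,\tau_i]$ unless $j$ is masked in layer $i$.

Suppose $j$ is not masked in layers $0,\dots,i$. Then $w_j$ lies in
that same interval after step $i$. Indeed, by induction it starts the
step at distance at most $\tau_{i-1}-\tau_i=\tau_i$ from the interval,
and it moves toward a point of the interval. If $j$ is first masked in
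layer $i\ge1$, the final distance from $w_j$ to $I_j$ is therefore at
most $\tau_{i-1}+\sum_{i'\ge i}\tau_{i'}\le\xi_j$. In all cases there
is $\tilde x_j\in I_j$ with $|w_j-\tilde x_j|\le\tau_L+\xi_j$.

The shrinkage map is $1$-Lipschitz. It sends any number within
$\tau_L$ of $\tilde x_j$ to a number between $0$ and $\tilde x_j$ that
is within $2\tau_L$ of $\tilde x_j$. As $|\tilde x_j|\le2|x_j|$, the
new iterate satisfies
\begin{equation}\label{pointwise}
|a_j-\tilde x_j|\le\xi_j+2\min\{\tau_L,|x_j|\}.
\end{equation}
Moreover, by~\eqref{tauL},
$$
\sum_j\min\{\tau_L,|x_j|\}\le\eta_k/32+\|x-x_s\|_1\le\eta_k .
$$
Thus $\|a-\tilde x\|_1\le\eta_k/8+2\|x-x_s\|_1$, and the left side
of~\eqref{invariant} is now at most $\eta_k/8+2\eta$. For $k\ge1$ this
is at most $\eta_{k-1}$, which completes the induction. After pass
$0$, \eqref{pointwise} gives
$\|a-\tilde x\|_2\le\|\xi\|_2+2\sqrt{\tau_L\eta_0}\le C\gamma\eta$.
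\end{proof}

\subsection{Entrywise Mixed Operators for Arbitrary Designs}

We turn to the lower bound. Multiplicative noise allows one part of a
signal to hide another, as the next lemma shows. It holds for complex
designs as well, with the same proof.

\begin{lemma}\label{lem:two}
Let $\Phi$ be any design. Suppose that $u,v\ge0$ satisfy $u\ne0$,
$|\supp(u+v)|\le s$, $|\Phi|u\le|\Phi|v$ and $\|u\|_2\ge K\|v\|_2$.
Then~\eqref{minimax} forces $E\ge\frac13\min\{1,\eps K\}$.
\end{lemma}

\begin{proof}
Write $(\Phi u)_r=\theta_r(|\Phi|v)_r$ with $|\theta_r|\le1$, and put
$A_{rj}=\Phi_{rj}+\eps\theta_r|\Phi_{rj}|$. For $x=v/\eps$ we have
$Ax=\Phi(x+u)$. The decoder thus receives the same data from $x$ and
from $x+u$, so $\|u\|_2\le E\,(2\|v\|_2/\eps+\|u\|_2)$.
\end{proof}

If all entries of $\Phi$ have equal modulus, we may take
$u=s\one_{\{1\}}$ and $v=\one_{[s]}$. This gives
$E\ge\frac13\min\{1,\eps\sqrt s\}$ for Bernoulli and Fourier designs
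with any number of rows. For general designs we use the following
covering theorem. From here on $\beta$ is fixed, constants may depend
on $\beta$, the dimension $d$ is large, and $\omega=\log\log d$.

\begin{theorem}\label{thm:cover}
There are constants $c_1\in(0,1]$ and $C_1$ with the following
property. Suppose that $s\le d^{1-\beta}$, $m\ge s\log d$, and
$$
K^2:=\frac{c_1\,s\log s\log d}{m\,\omega^5}\ge1 .
$$
Then for every nonnegative $m\times d$ matrix $P$ there are $u,v\ge0$
with
$$
Pu\le Pv,\quad|\supp(u+v)|\le C_1s,\quad
\|u\|_2\ge K\sqrt{s/2},\quad\|v\|_2\le C_1\sqrt s .
$$
\end{theorem}

The vector $u$ will consist of about $K^2s/\lambda^2$ spikes of height
$\lambda$, and $v$ will be flat. A row can expose such spikes only if
its density is close to $\lambda/s$. Choosing $\lambda$ so that few
rows have this density gives the factor $\log s$. Those rows must then
be covered by the columns of $v$, as in the bounds for superimposed
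codes of D'yachkov and Rykov~\cite{DR}. The factor $\log d$ comes from
finding columns that each cover nearly $\log d$ of them at once.

We begin by fixing parameters. The hypotheses imply
$$
\log s\ge\omega^5,\qquad K^2\le\log d,\qquad m\le K^2m\le s\log^2d .
$$
Let $Q$ be the power of two in $[\log^3d,\,2\log^3d)$, and put
$H=\frac\beta4\log d$ and $R=\lceil\log_2H\rceil$. For a power of two
$\lambda\in[s^{\beta/8},s^{\beta/4}]$, to be chosen later, set
$$
q=\frac\lambda s,\qquad
\kappa=\Big\lfloor\frac{K^2s}{\lambda^2Q^{4R}}\Big\rfloor,\qquad
k=\kappa Q^{4R},\qquad\alpha=\frac s{\lambda k\omega^3}.
$$
Since $Q^{4R}=e^{O(\omega^2)}=s^{o(1)}$, we have $\kappa\ge1$ and
$K^2s/2\le\lambda^2k\le K^2s$. Also, $\lambda$ exceeds any fixed power
of $\log d$. We identify nonnegative vectors with measures, and write
$\mu(g)=\sum_j\mu_jg_j$ and $\mu(U)=\mu(\one_U)$. Families of sets may
contain repetitions.

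The first lemma finds a distribution on the columns that cannot be
moved off many sets at a small cost in entropy. Its conclusion is akin
to the entropic independence of~\cite{AJKPV}.

\begin{lemma}\label{lem:stable}
Let $\cU$ be a family of subsets of a finite set $G$ with
$|\cU|q\le\alpha H$. There is a probability measure $\mu\le e^H/|G|$
on $G$ such that, for every $I\ge0$ and every probability measure
$\nu\le e^I\mu$,
$$
\sum_{U\in\cU:\ \mu(U)\le q,\ \nu(U)\le\mu(U)/2}\mu(U)\;\le\;7\alpha I .
$$
\end{lemma}

\begin{proof}
Let $\varphi(z)=z\log(eq/z)$ on $[0,q]$ and $\varphi(z)=q$ for
$z\ge q$. This function is concave, nondecreasing, and continuously
differentiable for $z>0$, and $\varphi(0)=0$. Among probability
measures on $G$, let $\mu$ minimize
$$
\Psi(\mu)=\sum_{U\in\cU}\varphi(\mu(U))+\alpha\sum_j\mu_j\log(|G|\mu_j).
$$
Comparison with the uniform measure gives $\Psi(\mu)\le\alpha H$. By
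the Lagrange condition, the quantity
\begin{equation}\label{lagrange}
\sum_{U\ni j}\varphi'(\mu(U))+\alpha\log(|G|\mu_j)
\end{equation}
is constant on $\supp\mu$. Averaging it against $\mu$ and using
$z\varphi'(z)\le\varphi(z)$ shows that the constant is at most
$\Psi(\mu)$. As $\varphi'\ge0$, we get $|G|\mu_j\le e^H$.

Now let $\nu\le e^I\mu$. Since~\eqref{lagrange} is constant on
$\supp\mu$, the inequality $\Psi(\nu)\ge\Psi(\mu)$ rearranges to
\begin{multline*}
\sum_{U:\ \mu(U)>0}\Big[\varphi(\mu(U))
+\varphi'(\mu(U))\big(\nu(U)-\mu(U)\big)-\varphi(\nu(U))\Big]\\
\le\alpha\sum_j\nu_j\log\frac{\nu_j}{\mu_j}\le\alpha I .
\end{multline*}
Each bracket is nonnegative by concavity. If $z=\mu(U)\le q$ and
$z'=\nu(U)\le z/2$, it equals
$z-z'+z'\log(z'/z)\ge z(1-\log2)/2\ge z/7$.
\end{proof}

\begin{lemma}\label{lem:sample}
In Lemma~\ref{lem:stable}, suppose also that $|G|\ge d/4$ and that
each point lies in at most $4Q\alpha H$ members of $\cU$. Let $S$
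consist of $k$ independent samples from $\mu$. With probability at
least $3/4$ there is a vector $p$ on $G$ such that
$s\mu\le p\le\frac12$, $\|p\|_1\le Cs$, and $p(U)\ge\lambda$ for all
but $Cs/\lambda$ of the sets $U\in\cU$ that meet $S$.
\end{lemma}

\begin{proof}
We start from $p=s\mu$, which takes care of the sets with $\mu(U)>q$.
The expected number of sets with $\mu(U)<q/Q$ that meet $S$ is at most
$k|\cU|q/Q\le k\alpha\le s/\lambda$, and we count these as exceptions.
The remaining sets are treated in rounds.

Divide the samples into $Q^{4R}$ pieces of size $\kappa$, indexed by
the points $\sigma$ of the grid $[Q^4]^R$. Initially let $\cD_\sigma$
consist of the sets with $q/Q\le\mu(U)\le q$ that meet piece $\sigma$.
We only ever remove sets from $\cD_\sigma$, so at all times
\begin{equation}\label{demands}
\Pr(U\in\cD_\sigma)\le\kappa\mu(U),\qquad
|\cD_\sigma|\le4\kappa Q\alpha H\le Q^2\kappa\alpha .
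\end{equation}
Round $i$ applies one rule separately to each line of the grid in
direction $i$. Before this round, $\cD_\sigma$ depends only on the
pieces that agree with $\sigma$ in coordinates $i,\dots,R$, and the
manner of dependence is the same for all values of those coordinates.
So the $Q^4$ families along such a line are independent and
identically distributed.

We claim that before round $i$,
$$
\E|\cD_\sigma|\le M:=2^{1-i}\kappa\alpha H .
$$
For $i=1$ this follows from $|\cU|q\le\alpha H$. Let $C_2\ge1$ be the
constant in~\eqref{density} below. We stop as soon as
$M<28C_2\omega^2\kappa\alpha$, which happens after at most $R$ rounds.
Otherwise let $t$ be the largest power of two with
\begin{equation}\label{choiceoft}
28C_2\,t\,\omega^2\kappa\alpha\le M .
\end{equation}
Then $t\le C_2t\omega^2\le H\le Q$, and so $h:=Q^4/t\ge Q^3$.

\emph{The rule.} Split a line into $t$ groups of $h$ pieces. For a
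piece $\sigma$ and a group $a$, define functions on $G$ by
$$
g_\sigma(j)=\max_{U\in\cD_\sigma}\frac{\one_U(j)}{hM\mu(U)},\qquad
g_a=\sum_{\sigma\in a}g_\sigma,\qquad\bar g=\E g_a ,
$$
where an empty maximum is zero. Since
$\mu(g_\sigma)\le|\cD_\sigma|/(hM)$, we have $\mu(\bar g)\le1$. Let
$\nu$ be the probability measure proportional to
$$
\mu\,e^{-2t\bar g}\prod_a(1+g_a).
$$
As in a cavity argument, let $\nu^a$ be defined in the same way
without the factor $1+g_a$. It is independent of the families in group
$a$. All the normalizing constants are at least
$\mu(e^{-2t\bar g})\ge e^{-2t}$. Also $M\ge\kappa\alpha$, so
$g_a\le Q/(\kappa\alpha q)=Q^{4R+1}\omega^3=e^{O(\omega^2)}$. Hence
\begin{equation}\label{density}
\nu,\ \nu^a\;\le\;e^{C_2t\omega^2}\mu\;\le\;e^H\mu .
\end{equation}
By Jensen's inequality and the independence of the groups,
$$
\exp\big(t\,\E\nu^a(\bar g)\big)\le\E\nu^a(e^{t\bar g})
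\le e^{2t}\mu\big(e^{-t\bar g}(1+\bar g)^{t-1}\big)\le e^{2t}.
$$
Thus $\E\nu^a(g_\sigma)=\E\nu^a(\bar g)/h\le2/h$ for $\sigma\in a$.

For $\sigma\in a$ and $U\in\cD_\sigma$ we have
$$
\nu(U)=\frac{\nu^a\big((1+g_a)\one_U\big)}{1+\nu^a(g_a)}
\ge\frac{\nu^a(U)}{\mu(U)}\cdot\frac1{hM(1+\nu^a(g_a))}.
$$
This is at least $1/(36hM)$ unless one of the following occurs.
\begin{enumerate}
\item[(i)] $\nu^a(U)\le\mu(U)/2$. The measure $\nu^a$ is independent
of $\cD_\sigma$. By \eqref{demands}--\eqref{density} and
Lemma~\ref{lem:stable}, the expected number of such $U\in\cD_\sigma$
is at most $7\kappa\alpha C_2t\omega^2\le M/4$.
\item[(ii)] $\nu^a(g_a-g_\sigma)>16$. This event has probability at
most $1/8$ and is independent of $\cD_\sigma$. It affects at most
$M/8$ sets in expectation.
\item[(iii)] $\nu^a(g_\sigma)>1$. This event has probability at most
$2/h$. By~\eqref{demands} it affects at most $2Q^2M/h\le M/8$ sets in
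expectation.
\end{enumerate}
We add $36\lambda hM\nu$ to $p$, and remove from each $\cD_\sigma$ on
the line the sets with $\nu(U)\ge1/(36hM)$. These sets now have
$p(U)\ge\lambda$. Afterwards $\E|\cD_\sigma|\le M/2$, which proves the
claim.

\emph{The cost.} A round has $k/(\kappa th)$ lines. By the maximality
of $t$, it adds mass
$$
\frac{36\lambda kM}{\kappa t}\le C\lambda k\alpha\omega^2=\frac{Cs}{\omega}.
$$
Since $R\le C\omega$, the final vector has $\|p\|_1\le Cs$.
By~\eqref{density} and Lemma~\ref{lem:stable}, its entries are at most
$Cs\,e^{2H}/|G|\le Cd^{-\beta/2}\le\frac12$. When we stop,
$\sum_\sigma\E|\cD_\sigma|\le Ck\alpha\omega^2\le Cs/\lambda$.
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
\emph{Level sets.} Let $J_r$ be the positions of the
$\lceil s^{\beta/4}\rceil$ largest entries of row $r$. The union of
these sets has at most $d/4$ elements, and $u$ will vanish on it. We
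may therefore ignore any row that vanishes outside $J_r$. Rescale the
other rows so that $P_{rj}\ge1$ on $J_r$ and $P_{rj}\le1$ elsewhere.
For integers $n\ge0$ let $U_{r,n}=\{j:P_{rj}>2^{-n-1}\}$. These sets
increase with $n$ and contain $J_r$. At most $d^2$ of them are
distinct, and
\begin{equation}\label{levels}
\min\{P_{rj},1\}\le\sum_{n\ge0}2^{-n-1}\one_{U_{r,n}}(j)\le2P_{rj}.
\end{equation}
Call the pair $(r,n)$, or its set, \emph{large} if $|U_{r,n}|>qQd$.
Call it \emph{critical} if $n\le2\log_2Q$ and
$qd/Q<|U_{r,n}|\le qQd$. Call it \emph{minor} otherwise.

\emph{Choice of scale.} There are $O(m\omega)$ pairs with
$n\le2\log_2Q$. Each is critical for $O(\omega)$ values of $\lambda$,
and at least $c\log s$ values are available. We fix $\lambda$ for
which at most $Cm\omega^2/\log s$ pairs are critical. On the other
hand,
$$
\frac{\alpha H}q=\frac{s^2H}{\lambda^2k\omega^3}
\ge\frac{sH}{K^2\omega^3}=\frac{\beta\,m\omega^2}{4c_1\log s}.
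$$
So if $c_1$ is small, at most $\alpha H/q$ pairs are critical.

\emph{Choice of columns.} Let $c_{rj}$ be the sum of $2^{-n-1}$ over
the minor pairs $(r,n)$ with $j\in U_{r,n}$, increased by $Q^{-2}$ if
that sum is positive. The minor sets of a row are nested and have size
at most $qQd$. Hence the average of $c_{rj}$ over $j\in[d]$ is at most
$q/Q+2Q^{-2}\cdot qQ=3q/Q$. The average number of critical sets
containing $j$ is at most $Q\alpha H$. By Markov's inequality there is
a set $G$ of at least $d/4$ indices, disjoint from every $J_r$, such
that each $j\in G$ lies in at most $4Q\alpha H$ critical sets and
satisfies
\begin{equation}\label{charge}
\sum_rc_{rj}\le12mq/Q .
\end{equation}

Apply Lemmas~\ref{lem:stable} and~\ref{lem:sample} to the critical
sets, intersected with $G$. We count $S$ with multiplicity. With
probability tending to one, all level sets $U$ satisfy
\begin{equation}\label{mult}
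|S\cap U|\le6k\mu(U)+Q,\qquad\text{and}\qquad
|S\cap U|\le C_0\ \text{ if }\mu(U)\le qQ,
\end{equation}
where $C_0=\lceil48/\beta\rceil$. The first bound is Chernoff's. For
the second it suffices to consider the largest such set in each row.
The failure probability is then at most
$m(kqQ)^{C_0}\le s^2\lambda^{-C_0/2}\le1/s$. Fix $S$ and $p$ that
satisfy both~\eqref{mult} and the conclusion of
Lemma~\ref{lem:sample}. Let $u_j$ be $\lambda$ times the multiplicity
of $j$ in $S$. Then $\|u\|_2^2\ge\lambda^2k\ge K^2s/2$.

\emph{The cover.} We form a set $T$ as the union of three parts.

First, include each $j\in[d]$ independently with probability
$p'_j=p_j+s/d$, where $p_j=0$ outside $G$. Since $\lambda\ge\log^2d$,
Chernoff's bounds give an outcome of size at most $Cs$ in which
$|T\cap U|\ge p'(U)/2$ for every level set with $p'(U)\ge\lambda$.

Second, for each exceptional set $U_{r,n}$ of Lemma~\ref{lem:sample},
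include $\lambda$ elements of $J_r$. This adds at most $Cs$ elements.

Third, for each row $r$ include
$\lceil\lambda\min\{1,\max_{j\in S}c_{rj}\}\rceil$ elements of $J_r$.
A positive $c_{rj}$ has $\lambda c_{rj}\ge1$. So by~\eqref{charge}
this adds at most $24\lambda kmq/Q\le24K^2m/Q\le s$ elements.

Now fix a row $r$. By~\eqref{levels},
$$
(Pu)_r\le\sum_n2^{-n-1}\lambda|S\cap U_{r,n}| .
$$
We split the sets $U=U_{r,n}$ that meet $S$ into three kinds.

If $U$ is large or $\mu(U)>qQ$, then
$p'(U)\ge\max\{s\mu(U),\lambda Q\}$. As $6\lambda k\le s$,
\eqref{mult} gives $\lambda|S\cap U|\le2p'(U)\le4|T\cap U|$.

All other sets have $|S\cap U|\le C_0$. If such a set is critical, the
first two parts of $T$ ensure $|T\cap U|\ge\lambda/2$, so
$\lambda|S\cap U|\le2C_0|T\cap U|$. By~\eqref{levels}, these two kinds
together contribute at most $C(P\one_T)_r$.

The remaining sets are minor. Being nested, they all contain a common
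$j\in S$. They therefore contribute at most
$C_0\lambda\min\{1,c_{rj}\}$, which is at most $C_0(P\one_T)_r$ by the
third part of $T$.

Hence $Pu\le Pv$ for $v=C\one_T$. Since $|T|\le Cs$ and $k\le s$, the
proof is complete.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any design, the signals $\one_{\{1\}}/(1\pm\eps)$ give the same
data under the matrices $(1\pm\eps)\Phi$. Their distance is $\eps$
times the sum of their norms, so $\err\ge\eps$.

This also proves~\eqref{lower} when $s\log s\log d/(m\omega^5)$ is
below any given constant. Otherwise apply Theorem~\ref{thm:cover} to
$P=|\Phi|$ with $\lfloor s/C_1\rfloor$ in place of $s$, and then use
Lemma~\ref{lem:two}.

For the upper bound we use the layered design and
Theorem~\ref{thm:greedy}. It remains only to compute $\eta$ from the
data. Let $x$ be $s$-sparse and $y=Ax$, and let $Y$ be the sum of
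$|y_r|/(\rho_LD_L)$ over the rows of layer $L$. Clearly
$Y\le2\|x\|_1$. Since $D_L=2^{12}\ell$ and $s\le N/2^{12}$,
Lemma~\ref{lem:graph}(a) applies in layer $L$ to every set
$\{j:|x_j|>\theta\}$. In each row, single out one largest entry of
$|x|$. Integrating over $\theta$ shows that the other entries, summed
over all rows of the layer, total at most $6\ell\|x\|_1$. Therefore
$$
Y\ge\big(1-\eps-12\ell/D_L\big)\|x\|_1\ge\|x\|_1/4 .
$$
If $Y=0$ we output zero. Otherwise we take $\eta=4\eps Y$ and
$k_0=\lceil\log_2(1/\eps)\rceil$. Then
$\eps\|x\|_1\le\eta\le8\eps\sqrt s\|x\|_2$, and
Theorem~\ref{thm:greedy} gives~\eqref{upper}.
\end{proof}

\section{Discussion}

When dissimilarity is measured entry by entry, the question of how far
$A$ may be from $\Phi$ depends on the design. For Bernoulli and
Fourier matrices the tolerance must be of order $1/\sqrt s$. With
$\eps=3\%$ and $s=1200$, for instance, Lemma~\ref{lem:two} shows that
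every decoder has relative error at least $1/3$ in the worst case. For
the layered design, Theorem~\ref{thm:greedy} holds for every $\eps<1$,
and at $\eps=1$ the matrix $A=0$ becomes admissible. After rescaling
$\Phi$, this includes the case in which each nonzero entry of $A$ is
known only up to an arbitrary fixed positive factor. The perturbation
may depend on the signal and may change with each use of the device.

Herman and Needell point out that multiplicative noise cannot be
overcome by strengthening the signal. Theorem~\ref{thm:main} shows a
second difference from additive noise. Stability under additive noise
comes with the usual $O(s\log d)$ measurements. When $s$ is a fixed
power of $d$, stability under a small entrywise tolerance requires
more, by a factor $(\log s)^{1-o(1)}$. The proof shows why: each
possible size of a signal entry needs rows of its own density.

Some questions remain. We have not removed the factor
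$(\log\log d)^{5/2}$ from~\eqref{lower}, and we expect that it is an
artifact of the proof. The lower bound does not cover
$s=d^{1-o(1)}$. We have not shown that the factor $\sqrt{\log m}$ in
Corollary~\ref{cor:greedy} is needed. Finally, our constants were
chosen for ease of proof and are far too large for practical use.

\end{document}
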